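# A Short Proof of the Exactness of Semidefinite Relaxation for Network Beamforming with Individual Power Constraints and Independent Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers signal-to-noise ratio (SNR) maximization in a two-hop amplify-and-forward network with per-relay power limits. The channels are mutually independent, so the signal matrix is diagonal plus rank one and the noise matrix is diagonal. For this model, Blanco and Nájar proved three facts about the semidefinite relaxation: optimal weights can be read from the diagonal of any solution; every solution has rank one if all the mean two-hop gains are nonzero; and some relay uses full power if the signal matrix is nonzero. We give a short proof of all three. The relaxation is the original problem with each complex weight replaced by a vector. The first two facts are then the triangle inequality and its equality case, and the third follows by scaling. No duality, rank inequality, matrix minor or separate treatment of vanishing gains is needed. When all the mean gains are nonzero, the same argument bounds how far an inexact solution is from rank one.**

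***Index Terms*—Relay network, distributed beamforming, semidefinite relaxation, rank-one solution, triangle inequality.**

## I. INTRODUCTION

In distributed beamforming, several single-antenna relays scale and forward a common signal so that their transmissions combine favorably at the destination. Each relay has its own power supply, which makes it natural to maximize the received SNR under a separate power limit for each one. This problem is not convex, and it is usually relaxed to a semidefinite program (SDP). One then has to decide whether the relaxation loses anything, and how to turn its solution into weights.

Several works address this design. With perfect channel knowledge it was solved in [1]. The formulation based on second-order statistics, together with its relaxation, is due to [2]. In [3], Li, Petropulu and Poor reported that the relaxation has a rank-one solution for their channel model. In [4], Blanco and Nájar used the relaxation as the last stage of a relay selection algorithm and proved, for independent channels, the three theorems considered here. Their proofs take four appendices and rely on the Karush–Kuhn–Tucker (KKT) conditions and two rank inequalities.

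The shortest earlier argument known to us comes from quadratic optimization. In [5], Zhang showed that the square roots of the diagonal of an SDP solution solve the original problem when the off-diagonal coefficients have suitable signs. This was developed in [6] and [7], and a recent account appears in [8]. The argument bounds each off-diagonal entry through a $2\times2$ principal minor. Vu [9] used the same minors for a multi-antenna transmitter with per-antenna limits.

This paper proves the theorems of [4] without examining the off-diagonal entries one by one. The matrix variable is written as a Gram matrix, which assigns one vector to each relay. The directions of these vectors enter the SNR only through the length of one weighted sum, and a sum of vectors of given lengths is longest exactly when they are aligned. Aligning them gives the optimal weights, and the necessity of alignment gives the rank.

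Theorems 1–3 below belong to [4], and the ingredients of our proof are classical. Treating an SDP as a problem about vectors is familiar from [10] and [11]. Aligning scalar weights with the channel phases is standard [1], [4], as is raising the power until a constraint becomes active. The contribution is the observation that the scalar alignment argument, applied unchanged to vectors, is the whole proof. Theorem 4 is a by-product. All the results concern a fixed set of relays, and nothing is claimed about the selection stage of [4].

Section II sets up the model and the relaxation. Section III gives the reformulation, states the theorems and compares the proof with earlier ones. Section IV works through three examples, and Section V concludes.

*Notation:* Bold capital and bold small letters are matrices and vectors. The symbols $(\cdot)^*$, $(\cdot)^H$, $\mathrm{Tr}\{\cdot\}$ and $\lambda_{\max}(\cdot)$ stand for the conjugate, the conjugate transpose, the trace and the largest eigenvalue. The norm $\|\cdot\|$ is Euclidean, and $\star$ marks optimal quantities. The phase of $x$ is $\angle x$, with $\angle 0=0$. Sums run over $i=1,\dots,K$.

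## II. SYSTEM MODEL AND PROBLEM FORMULATION

A source sends a unit-power symbol $s$, with power $P_s$, to a destination through $K$ relays. There is no direct link. Relay $i$ receives through a channel $h_i$, multiplies by $w_i^*$, and transmits through a channel $g_i$. The destination observes

$$y=\sqrt{P_s}\sum_i w_i^*h_ig_i\,s+\sum_i w_i^*g_i\eta_i+n_d. \tag{1}$$

The noises $\eta_i$ and $n_d$ have zero mean and variances $\sigma_r^2>0$ and $\sigma_d^2>0$. The symbol, the noises and all the channel coefficients are mutually independent.

### A. SNR maximization with individual power constraints

The SNR at the destination is

$$\mathrm{SNR}(\mathbf w)=\frac{\mathbf w^H\mathbf A\mathbf w}{\mathbf w^H\mathbf B\mathbf w+\sigma_d^2},\qquad \mathbf A=\mathbf\Lambda+\mathbf v\mathbf v^H. \tag{2}$$

Here $v_i=\sqrt{P_s}\,E\{h_i\}E\{g_i\}$ is the mean two-hop gain. The matrices $\mathbf\Lambda$ and $\mathbf B$ are diagonal, with $\Lambda_{ii}=P_s\mathrm{Var}\{h_ig_i\}$ and $B_{ii}=\sigma_r^2E\{|g_i|^2\}$. If relay $i$ has power limit $P_i>0$, the design problem is

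$$\max_{\mathbf w\in\mathbb C^K}\ \mathrm{SNR}(\mathbf w)\quad\text{s.t.}\quad |w_i|^2\le q_i\quad\forall i, \tag{3}$$

where $q_i=P_i/(P_sE\{|h_i|^2\}+\sigma_r^2)$. From now on, $\mathbf\Lambda$ and $\mathbf B$ may be any nonnegative diagonal matrices, $\mathbf v$ any complex vector, and $q_i$ and $\sigma_d^2$ any positive numbers.

### B. The semidefinite relaxation

Replacing $\mathbf w\mathbf w^H$ by a positive semidefinite matrix and applying the Charnes–Cooper transformation [12] leads to

$$\max_{\mathbf Y,\,z}\quad \mathrm{Tr}\{\mathbf A\mathbf Y\} \tag{4a}$$

$$\text{s.t.}\quad Y_{ii}\le zq_i\quad\forall i \tag{4b}$$

$$\mathrm{Tr}\{\mathbf B\mathbf Y\}+\sigma_d^2z=1 \tag{4c}$$

$$\mathbf Y\succeq0,\quad z\ge0. \tag{4d}$$

This is problem (24) of [4] with the tildes omitted. Every feasible point has $z>0$. Otherwise the diagonal of $\mathbf Y$ would vanish, and so would the left side of (4c).

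## III. THE PROPOSED PROOF

### A. Beamforming with vector-valued weights

Given a feasible point of (4), write $\mathbf Y=z\mathbf R^H\mathbf R$ with $\mathbf R=[\mathbf r_1,\dots,\mathbf r_K]\in\mathbb C^{K\times K}$. Then (4b) reads $\|\mathbf r_i\|^2\le q_i$, and (4c) reads $1/z=\sum_iB_{ii}\|\mathbf r_i\|^2+\sigma_d^2$. Conversely, every $\mathbf R$ with $\|\mathbf r_i\|^2\le q_i$ gives a feasible point through these formulas. Since $\mathrm{Tr}\{\mathbf v\mathbf v^H\mathbf R^H\mathbf R\}=\|\mathbf R\mathbf v\|^2$, problem (4) becomes

$$\max_{\mathbf R}\ F(\mathbf R)=\frac{\sum_i\Lambda_{ii}\|\mathbf r_i\|^2+\big\|\sum_iv_i\mathbf r_i\big\|^2}{\sum_iB_{ii}\|\mathbf r_i\|^2+\sigma_d^2}\quad\text{s.t.}\quad\|\mathbf r_i\|^2\le q_i\quad\forall i. \tag{5}$$

The maximum $F^\star$ is attained by compactness.

Problem (5) is problem (3) with vectors in place of scalars. An ordinary beamformer $\mathbf w$ corresponds to $\mathbf r_i=w_i^*\mathbf u$, where $\mathbf u$ is any unit vector. Hence

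$$\mathrm{SNR}(\mathbf w)=F(\mathbf u\mathbf w^H)\le F^\star\quad\text{for every }\mathbf w\text{ feasible in (3)}. \tag{6}$$

### B. Recovery of the beamforming weights

With each feasible point $(\mathbf Y,z)$ of (4) we associate the weights

$$w_i=\sqrt{Y_{ii}/z}\;e^{j\angle v_i},\qquad i=1,\dots,K. \tag{7}$$

In the next three theorems, $(\mathbf Y^\star,z^\star)$ is any solution of (4), and $\mathbf w^\star$ is obtained from it by (7).

*Theorem 1:* If $\mathbf A\ne\mathbf 0$, then $Y_{ii}^\star=z^\star q_i$ for some $i$.

*Proof:* Given in Appendix A.

The condition $\mathbf A\neq\mathbf 0$ is implicit in [4]. It is necessary, since for $\mathbf A=\mathbf 0$ the point $(\mathbf 0,1/\sigma_d^2)$ is optimal.

*Theorem 2:* If $v_i\ne0$ for all $i$, then $\mathbf Y^\star=z^\star\mathbf w^\star\mathbf w^{\star H}$, and this matrix has rank one.

*Theorem 3:* For every $\mathbf v$, the vector $\mathbf w^\star$ is a global maximizer of (3), and $\mathrm{SNR}(\mathbf w^\star)=\mathrm{Tr}\{\mathbf A\mathbf Y^\star\}$. Moreover, $Y^\star_{ik}=z^\star w_i^\star(w_k^\star)^*$ whenever $v_iv_k\ne0$.

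*Proof:* Both theorems are proved in Appendix B.

Theorem 3 includes the case of a diagonal $\mathbf A$, which [4] treats through a separate linear program. Its last assertion describes the block of $\mathbf Y^\star$ studied in Lemma 1 of [4].

### C. Inexact solutions

A numerical solver stops short of the optimum, so it is useful to know that these conclusions are stable.

*Theorem 4:* Let $(\mathbf Y,z)$ be feasible in (4), with $\mathrm{Tr}\{\mathbf A\mathbf Y\}\ge F^\star-\varepsilon$. Then the weights (7) are feasible in (3) and achieve an SNR of at least $F^\star-\varepsilon$. If in addition $v_i\neq0$ for all $i$, then

$$\mathrm{Tr}\{\mathbf Y\}-\lambda_{\max}(\mathbf Y)\le\frac{\varepsilon}{\min_i|v_i|^2}. \tag{8}$$

*Proof:* Given in Appendix C.

The left side of (8) is the sum of all the eigenvalues of $\mathbf Y$ except the largest. The bound has no explicit dependence on $K$.

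### D. Relationship with earlier proofs

The proof in [4] introduces a dual matrix, shows that its rank is at least $K-1$, and transfers this to $\mathbf Y^\star$ by complementary slackness and Sylvester's inequality. If $\mathbf v$ has zeros, it splits the solution into blocks and repeats the argument on an auxiliary SDP. None of these steps occurs here.

The entrywise method of [5]–[7] and [9] is much closer. Adapted to (4), it has four steps:

1. Expand $\mathrm{Tr}\{\mathbf A\mathbf Y\}$ as a double sum.
2. Bound each of the $K(K-1)/2$ off-diagonal pairs by $|Y_{ik}|^2\le Y_{ii}Y_{kk}$.
3. Check that one choice of phases makes all these bounds tight together.
4. For Theorem 2, determine each $Y_{ik}$ from its own equality case and reassemble the matrix.

The present proof replaces these steps with a factorization and one triangle inequality. The phases are automatically compatible, because all the vectors are aligned with a single direction. The rank is the dimension of their span.

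The two arguments are related, since squaring and expanding the triangle inequality gives the entrywise bound. The saving over that method is therefore modest, whereas the saving over [4] is large. It comes from using the rank-one term of $\mathbf A$ as a whole. The entrywise method ignores this structure and, in return, applies to more matrices. Our comparison does not cover the proof in the journal version of [3], whose full text we have not consulted.

## IV. NUMERICAL RESULTS

Three examples, computed exactly, show the limits of the theorems. In each one $\mathbf B=\mathbf I$ and $\sigma_d^2=1$. We write $x_i=\|\mathbf r_i\|$ and $S=\sum_ix_i^2$.

First, take $\mathbf\Lambda=\mathbf 0$, $\mathbf v=[1,j]^T$, $q_1=1$ and $q_2=9$. Then $F\le(x_1+x_2)^2/(S+1)$, and

$$3(S+1)-2(x_1+x_2)^2=(x_2-2x_1)^2+3(1-x_1^2)\ge0.$$

Thus $F^\star=3/2$, attained by $\mathbf w=[1,2j]^T$, and every optimum has $x_1=1$ and $x_2=2$. Only one relay uses full power, so Theorem 1 cannot guarantee more.

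Second, take $\mathbf\Lambda=\mathrm{diag}(0,0,2)$, $\mathbf v=[1,1,0]^T$ and all $q_i=1$. Then $F\le2S/(S+1)\le3/2$, and this value is attained by

$$\mathbf Y^\star=\frac14\begin{bmatrix}1&1&0\\1&1&0\\0&0&1\end{bmatrix},\qquad z^\star=\frac14.$$

This solution has rank two, so the hypothesis of Theorem 2 cannot be dropped, even for a nondiagonal $\mathbf A$. Formula (7) still returns the optimal beamformer $[1,1,1]^T$.

Third, take $\mathbf\Lambda=\mathbf 0$, $\mathbf v=[1,1]^T$ and $q_1=q_2=1$, for which $F^\star=4/3$. For $0\le t\le1$, the point

$$\mathbf Y=\frac13\begin{bmatrix}1&t\\t&1\end{bmatrix},\qquad z=\frac13$$

is feasible and misses the optimum by $\varepsilon=2(1-t)/3$. Its smaller eigenvalue is $\varepsilon/2$, so the constant in (8) can be improved by at most a factor of two.

## V. CONCLUSIONS

With independent channels, the semidefinite relaxation of relay beamforming is the same design problem with vector-valued weights. Aligning these vectors never lowers the SNR, which gives exactness and the recovery formula. When all the mean gains are nonzero, alignment is also necessary for optimality, which gives rank one and a stable version of it.

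## APPENDIX A
## PROOF OF THEOREM 1

Since $\mathbf A\succeq0$ is nonzero, some $A_{ii}$ is positive. Using relay $i$ alone shows that $F^\star>0$. Suppose that a maximizer $\mathbf R$ of (5) has $\|\mathbf r_i\|^2<q_i$ for all $i$. Then $c\mathbf R$ is feasible for some $c>1$. Passing from $F(\mathbf R)$ to $F(c\mathbf R)$ amounts to replacing $\sigma_d^2$ by $\sigma_d^2/c^2$, so $F(c\mathbf R)>F^\star$, a contradiction. ∎

## APPENDIX B
## PROOF OF THEOREMS 2 AND 3

Let $(\mathbf Y,z)$ be feasible, with $\mathbf Y=z\mathbf R^H\mathbf R$, and let $\mathbf w$ be given by (7). Then $|w_i|=\|\mathbf r_i\|$, so $\mathbf w$ is feasible in (3). Write $\sum_iv_i\mathbf r_i=\rho\,\mathbf u$ with $\rho\ge0$ and $\|\mathbf u\|=1$. The triangle inequality, with its one-line proof displayed, is

$$\rho=\sum_i\mathrm{Re}\{\mathbf u^Hv_i\mathbf r_i\}\le\sum_i|v_i|\,\|\mathbf r_i\|=\mathbf w^H\mathbf v. \tag{9}$$

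The ratios $F(\mathbf R)$ and $\mathrm{SNR}(\mathbf w)$ are identical, except that one has $\rho^2$ in the numerator where the other has $(\mathbf w^H\mathbf v)^2$. By (9) and (6),

$$\mathrm{Tr}\{\mathbf A\mathbf Y\}=F(\mathbf R)\le\mathrm{SNR}(\mathbf w)\le F^\star. \tag{10}$$

If $(\mathbf Y,z)$ is optimal, both inequalities in (10) are equalities. The second one, together with (6), says that $\mathbf w$ solves (3). The first says that (9) is tight in every term, that is,

$$v_i\mathbf r_i=|v_i|\,\|\mathbf r_i\|\,\mathbf u=v_iw_i^*\mathbf u\quad\forall i.$$

Hence $\mathbf r_i=w_i^*\mathbf u$ whenever $v_i\ne0$, and $Y_{ik}=z\,\mathbf r_i^H\mathbf r_k=zw_iw_k^*$ whenever $v_iv_k\neq0$. This is Theorem 3.

If no $v_i$ vanishes, it follows that $\mathbf Y=z\mathbf w\mathbf w^H$. This matrix is nonzero by Theorem 1, which gives Theorem 2. ∎

## APPENDIX C
## PROOF OF THEOREM 4

The first assertion follows from (10), which holds at every feasible point. For the second, keep the notation of Appendix B and set $a_i=|v_i|\,\|\mathbf r_i\|$ and $c_i=\mathrm{Re}\{\mathbf u^Hv_i\mathbf r_i\}$, so that $|c_i|\le a_i$. The common denominator of $F(\mathbf R)$ and $\mathrm{SNR}(\mathbf w)$ is $1/z$. Therefore

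$$
\begin{aligned}
\varepsilon&\ge\mathrm{SNR}(\mathbf w)-F(\mathbf R)=z\Big(\sum_i(a_i-c_i)\Big)\Big(\sum_i(a_i+c_i)\Big)\\
&\ge z\sum_i(a_i^2-c_i^2)\ \ge\ z\sum_i|v_i|^2\big(\|\mathbf r_i\|^2-|\mathbf u^H\mathbf r_i|^2\big)\\
&\ge\min_i|v_i|^2\,\big(\mathrm{Tr}\{\mathbf Y\}-z\|\mathbf R^H\mathbf u\|^2\big).
\end{aligned}
$$

The second line drops nonnegative cross terms and then uses $c_i^2\le|v_i|^2|\mathbf u^H\mathbf r_i|^2$. Finally, $z\|\mathbf R^H\mathbf u\|^2\le\lambda_{\max}(z\mathbf R\mathbf R^H)=\lambda_{\max}(\mathbf Y)$, and (8) follows. ∎

## REFERENCES

[1] Y. Jing and H. Jafarkhani, "Network beamforming using relays with perfect channel information," *IEEE Trans. Inf. Theory*, vol. 55, no. 6, pp. 2499–2517, 2009.

[2] V. Havary-Nassab, S. Shahbazpanahi, A. Grami, and Z.-Q. Luo, "Distributed beamforming for relay networks based on second-order statistics of the channel state information," *IEEE Trans. Signal Process.*, vol. 56, no. 9, pp. 4306–4316, 2008.

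[3] J. Li, A. P. Petropulu, and H. V. Poor, "Cooperative transmission for relay networks based on second-order statistics of channel state information," *IEEE Trans. Signal Process.*, vol. 59, no. 3, pp. 1280–1291, 2011. Related preprint: arXiv:1005.5412.

[4] L. Blanco and M. Nájar, "Sparse multiple relay selection for network beamforming with individual power constraints using semidefinite relaxation," *IEEE Trans. Wireless Commun.*, 2016.

[5] S. Zhang, "Quadratic maximization and semidefinite relaxation," *Math. Program.*, vol. 87, pp. 453–465, 2000.

[6] S. Kim and M. Kojima, "Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations," *Comput. Optim. Appl.*, vol. 26, pp. 143–154, 2003.

[7] S. Sojoudi and J. Lavaei, "Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure," *SIAM J. Optim.*, vol. 24, no. 4, pp. 1746–1778, 2014.

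[8] M. Kojima, S. Kim, and N. Arima, "Separable QCQPs and their exact SDP relaxations," arXiv:2604.02968, 2026.

[9] M. Vu, "MISO capacity with per-antenna power constraint," arXiv:1003.1738, 2010.

[10] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, vol. 42, no. 6, pp. 1115–1145, 1995.

[11] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Math. Program.*, vol. 95, pp. 329–357, 2003.

[12] A. Charnes and W. W. Cooper, "Programming with linear fractional functionals," *Naval Res. Logist. Quart.*, vol. 9, pp. 181–186, 1962.
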